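\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,mathtools,array}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Complexity Bounds of ALDER for
Nonconvex--Concave Minimax Problems with Nonlinear Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

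\begin{abstract}
A short, self-contained proof is given for the complexity theorems of
Zhang, Zhang, Xu, and Dai on their single-loop method ALDER. For minimax
problems with nonlinear coupled constraints, the method returns an
$\varepsilon$-KKT point after $\mathcal O(\varepsilon^{-7/2})$ first-order
evaluations if the objective is strongly concave in the inner variable, and
after $\mathcal O(\varepsilon^{-4})$ evaluations if it is only concave.
The original proof shows that the iterates contract toward a regularized
saddle point and then estimates how that point moves. We instead put the
momentum term inside the regularized minimax value. Consecutive values can
then be compared at a single point, so no contraction estimate, sensitivity
analysis, or smoothness of a value function is needed. The algorithm,
assumptions, and parameters are unchanged. The argument also admits more
multiplier stepsizes and lowers the constant in the iteration budget from
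$512$ to $28$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}\label{prob:P}
\min_{x\in\cX}\ \max_{\substack{y\in\cY\\ c(x,y)\le0}} f(x,y).\tag{P}
\end{equation}
Here $\cX\subseteq\R^n$ and $\cY\subseteq\R^m$ are compact and convex, $f$
and $c=(c_1,\dots,c_p)^\top$ are smooth, $f$ is concave in $y$, and every
$c_i$ is convex in $y$. No convexity in $x$ is assumed.

Without the constraint $c\le0$, a standard single-loop strategy is to add
a proximal term in $x$ and move its center slowly. Zhang, Xiao, Sun, and
Luo~\cite{ZXSL} analyzed such a scheme with a potential containing the
Moreau envelope of the value function. Zhang, Xu, and So~\cite{ZXS} combined
the moving center with extragradient steps and dual momentum, and reached
$\varepsilon$-game stationarity in $\mathcal O(\varepsilon^{-5/2})$
evaluations. Their analysis is a tracking argument: an energy built around
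the regularized saddle point contracts while the center is frozen, and
sensitivity estimates control the effect of moving the center.

Coupled constraints were studied in the linear case by Tsaknakis, Hong, and
Zhang~\cite{THZ}, and in a stochastic nonlinear setting by Cao et
al.~\cite{CZZZ}. For \eqref{prob:P}, the multi-loop methods of Lu and Mei
need $\mathcal O(\varepsilon^{-4}\log(1/\varepsilon))$ evaluations to reach
an $\varepsilon$-KKT point~\cite{LM1}, and
$\mathcal O(\varepsilon^{-7/2}\log(1/\varepsilon))$ under strong
concavity~\cite{LM2}. Zhang, Zhang, Xu, and Dai~\cite[Theorems~16
and~17]{ALDER} removed both logarithms with ALDER, which runs the iteration
of~\cite{ZXS} on an augmented Lagrangian. Their proof, the only one we know,
extends the tracking argument to a saddle point that depends on both the
center and the multiplier. Table~\ref{tab:compare} lists its main steps and
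what replaces them here.

\begin{table}[!ht]
\centering
\caption{The two analyses of ALDER.}\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.19\linewidth}
>{\raggedright\arraybackslash}p{.40\linewidth}
>{\raggedright\arraybackslash}p{.34\linewidth}@{}}
\hline
Step & In~\cite{ALDER} & In this paper\\
\hline
Primal update & Contraction of a six-term energy around the saddle point
(Lemma~12) & Descent of a two-term energy with no saddle point
(Lemma~\ref{lem:energy})\\
Center update & Lipschitz solution map and smooth value function
(Lemma~12, Theorem~14) & Comparison of two values at one point
(Lemma~\ref{lem:value})\\
Multiplier update & Sensitivity of the saddle point and of the energy
(Lemma~13) & The elementary bounds \eqref{eq:drift}\\
Lower bound & Coercivity of the energy (Lemma~11) & Compactness\\
\hline
\end{tabular}
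\end{table}

\textbf{Contributions.}
\begin{itemize}
\item We prove both complexity theorems of~\cite{ALDER} with their original
hypotheses, parameters, output rule, and iteration budget
(Theorem~\ref{thm:main}). No lemma of~\cite{ALDER} or~\cite{ZXS} is assumed.

\item The tracking argument is replaced by two one-step inequalities. One
concerns the squared residual minus the objective. The other concerns a
regularized minimax value that is tilted by the momentum. Each iteration
involves one auxiliary saddle point, which is never compared with that of
another iteration.

\item The proof gives the constant $28$ instead of $512$ in the iteration
budget. It covers all multiplier stepsizes satisfying \eqref{eq:theta},
including schedules that do not depend on $\varepsilon$.
\end{itemize}

Several ingredients come from earlier work.
Lemmas~\ref{lem:surrogate}--\ref{lem:step} and Theorem~\ref{thm:kkt} are
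condensed versions of the elementary parts of~\cite{ALDER}. The two terms of
our energy, and the mixed convexity inequality used to bound it, occur
in~\cite{ALDER,ZXS}. Seung~\cite{Seung} combined kinetic energy with the
payoff in continuous time, and residuals with normal vectors serve as
extragradient potentials in~\cite{COZ}. The tilt is a variant of the usual
quadratic in Lyapunov functions for momentum methods~\cite{SBC}. The closest
precedent for our tilted value is due to Chen, Deng, and
Wang~\cite[(4.15)]{CDW}, whose potential for a different method on manifolds
also maximizes a value plus a momentum quadratic over the dual comparison
point. They use it within a tracking argument, together with a separate
Moreau envelope, a fixed-center contraction, and sensitivity estimates.
What we add is that the tilted value can replace all three.

\textbf{Organization.}
Section~\ref{sec:method} recalls the method, Section~\ref{sec:analysis}
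contains the whole proof, and Section~\ref{sec:conclusion} closes the paper.

\textbf{Notation.}
Norms without a subscript are Euclidean or spectral. We put
$\cU:=\cX\times\cY$ and $u=(x,y)$, and denote the two blocks of
$g\in\R^n\times\R^m$ by $g_x,g_y$. The Jacobian of $c$ is $Jc=[J_xc\ J_yc]$,
and $[\cdot]_+$ is the componentwise positive part. A function is $L$-smooth
if its gradient is $L$-Lipschitz. For a closed convex set $\mathcal C$, the
projection $\cP_{\mathcal C}$ is nonexpansive, and $a-\cP_{\mathcal C}(a)$
lies in the normal cone $N_{\mathcal C}(\cP_{\mathcal C}(a))$.

For a $C^1$ function $H$ on $\cU$, write
$\partial H(u):=(\nabla_xH(u),-\nabla_yH(u))+N_{\cU}(u)$. Suppose that $H$ is
$m_1$-strongly convex in $x$ and $m_2$-strongly concave in $y$. Then $H$ has
a saddle point $u^\circ$~\cite[Corollary~37.6.2]{Rock}, at which
$0\in\partial H(u^\circ)$. Moreover,
\begin{equation}\label{eq:mono}
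\ip{\zeta-\zeta'}{u-u'}\ge m_1\|x-x'\|^2+m_2\|y-y'\|^2
\qquad\text{for }\zeta\in\partial H(u),\ \zeta'\in\partial H(u'),
\end{equation}
as one sees by adding the four gradient inequalities that compare $H(u)$ and
$H(u')$ with $H(x',y)$ and $H(x,y')$.

\section{The Augmented Lagrangian Damped Extragradient Method}
\label{sec:method}

Given $\gamma,\ell>0$ and $\rho\ge0$, the augmented Lagrangian and its
regularization are
\begin{align*}
\cL_\gamma(u,\lambda)&:=f(u)
-\frac{\|[\lambda+\gamma c(u)]_+\|^2-\|\lambda\|^2}{2\gamma},\\
G(u,z,\lambda)&:=\cL_\gamma(u,\lambda)+\ell\|x-z\|^2-\frac\rho2\|y\|^2 .
\end{align*}
Algorithm~\ref{alg:alder} is \cite[Algorithm~1]{ALDER} with the proximal
weight $r_\gamma=2\ell$ prescribed in the theorems there. Besides the iterate
$u_t=(x_t,y_t)$, it stores normal vectors $\xi_t,n_t$, a momentum $v_t$, a
multiplier $\lambda_t$, and a center $z_t$.

\begin{algorithm}[!ht]
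\caption{ALDER~\cite{ALDER}}\label{alg:alder}
\begin{algorithmic}
\State Take $u_0\in\cU$ with $c(u_0)\le0$. Put $z_0=x_0$, $\lambda_0=0$,
$\xi_0=0$, $n_0=v_0=0$.
\For{$t=0,\dots,T-1$}
\State Abbreviate $G(u)=G(u,z_t,\lambda_t)$ and
$\widetilde u_t=(\widetilde x_t,\widetilde y_t)$.
\State $\widetilde x_t=\cP_{\cX}\bigl(x_t-h(\nabla_xG(u_t)+\xi_t)\bigr)$,\quad
$\widetilde y_t=\cP_{\cY}\bigl(y_t+h(\nabla_yG(u_t)-n_t+v_t)\bigr)$
\State $\bar v_t=\alpha v_t+\vartheta\nabla_yG(\widetilde u_t)$
\State $x_{t+1}=\cP_{\cX}\bigl(x_t-h\nabla_xG(\widetilde u_t)\bigr)$,\quad
$y_{t+1}=\cP_{\cY}\bigl(y_t+h(\nabla_yG(\widetilde u_t)+\bar v_t)\bigr)$
\State $\xi_{t+1}=(x_t-x_{t+1})/h-\nabla_xG(\widetilde u_t)$
\State $n_{t+1}=\bigl((y_t-y_{t+1})/h+\nabla_yG(\widetilde u_t)+\bar v_t\bigr)
/(1+\vartheta)$
\State $v_{t+1}=\alpha v_t+\vartheta(\nabla_yG(u_{t+1})-n_{t+1})$
\State $\widetilde\lambda_{t+1}=[\lambda_t+\gamma c(u_{t+1})]_+$,\quad
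$\lambda_{t+1}=\lambda_t+(\theta_t/\gamma)(\widetilde\lambda_{t+1}-\lambda_t)$
\State $z_{t+1}=z_t+\beta(x_{t+1}-z_t)$
\EndFor
\State Return $(u_{j+1},\widetilde\lambda_{j+1})$, where $j$ minimizes over
$0\le t<T$ the score
\State \qquad
$S_t:=\|\nabla_x\cL_\gamma(u_{t+1},\lambda_t)+\xi_{t+1}\|^2
+\|-\nabla_y\cL_\gamma(u_{t+1},\lambda_t)+\rho y_{t+1}+n_{t+1}\|^2$.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}\label{sec:analysis}

The hypotheses and the optimality criterion are those of~\cite{ALDER}.

\begin{assumption}\label{ass:basic}
\leavevmode
\begin{itemize}
\item[(A1)] The sets $\cX,\cY$ are nonempty, compact, and convex, and
$D_Y:=\max_{\cY}\|y\|$.
\item[(A2)] The objective $f$ is $C^1$ near $\cU$, $L_f$-smooth, and concave
in $y$. Its extreme values on $\cU$ are $f_{\min},f_{\max}$, and $G_x,G_y$
are the maxima of $\|\nabla_xf\|,\|\nabla_yf\|$ on $\cU$.
\item[(A3)] The map $c$ is $C^1$ near $\cU$, with components convex in $y$.
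For positive constants $C_c,J_c,L_c,L_{Jc}$, we have on $\cU$ that
$\|c\|\le C_c$, $\|Jc\|\le J_c$, $c$ is $L_c$-Lipschitz, and $Jc$ is
$L_{Jc}$-Lipschitz.
\item[(A4)] For some $\delta,Z>0$, each $u\in\cU$ admits a vector $q$ with
$\|q\|\le Z$ such that $\ip q\zeta\le0$ for all $\zeta\in N_{\cY}(y)$, and
$\ip{\nabla_yc_i(u)}q\le-\delta$ whenever $c_i(u)>0$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:strong}
For some $\sigma_y>0$, the objective $f$ is $\sigma_y$-strongly concave in $y$.
\end{assumption}

\begin{definition}
A pair $(u,\lambda)\in\cU\times\R^p_+$ is an $\varepsilon$-KKT point of
\eqref{prob:P} if none of the following exceeds $\varepsilon$:
\begin{align*}
\cR_x&:=\dist\bigl(0,\nabla_xf(u)-J_xc(u)^\top\lambda+N_{\cX}(x)\bigr),
&\cR_c&:=\|[c(u)]_+\|,\\
\cR_y&:=\dist\bigl(0,-\nabla_yf(u)+J_yc(u)^\top\lambda+N_{\cY}(y)\bigr),
&\cR_{\rm comp}&:=\textstyle\sum_i|\lambda_ic_i(u)|.
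\end{align*}
\end{definition}

Assumption~\ref{ass:basic} is in force from now on, and $\sigma_y:=0$ when
Assumption~\ref{ass:strong} is not imposed. We fix $\gamma\ge1$ and
$\rho\in[0,1]$ with $\mu_y:=\sigma_y+\rho>0$, and use the parameters
of~\cite{ALDER}:
\begin{equation}\label{eq:param}
\begin{gathered}
\ell:=\max\{1,\ L_f+L_{Jc}(1+\gamma)C_c+\gamma J_cL_c,\ \mu_y\},\qquad
s:=\sqrt{2\ell\mu_y},\\
h:=\frac1{64(3\ell+\rho)},\qquad
\alpha:=\Bigl(1+\frac{hs}{16}\Bigr)^{-1},\qquad
\vartheta:=\frac{\alpha h(8\ell-s)}{16},\qquad
\beta:=\frac{hs}{4096}.
\end{gathered}
\end{equation}
Of the multiplier stepsizes we require only
\begin{equation}\label{eq:theta}
\theta_t\ge0,\qquad \sum_{t\ge0}\theta_t\le1,\qquad
J_c^2C_c^2\sum_{t\ge0}\theta_t^2\le\beta\ell .
\end{equation}
The schedule of~\cite{ALDER} is
$\theta_t=[2(1+C_c)\sqrt{1+K_{\rm dr}}\,(t+1)^2]^{-1}$, where $K_{\rm dr}$ is
a sum of positive terms, one of which is
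$8192J_c^2/(3hs\ell)=2J_c^2/(3\beta\ell)$. It satisfies \eqref{eq:theta},
because $\sum\theta_t\le\pi^2/12$ and
$J_c^2C_c^2\sum\theta_t^2\le J_c^2/(2K_{\rm dr})\le\beta\ell$.

The budget $T$ affects only the output, so we let the recursion run for all
$t\ge0$.

\subsection{Auxiliary Results and KKT Guarantee}

We first scale $\ell$ out of the iteration. With $\tau:=h\ell$ and
$k:=s/(16\ell)$, the choices \eqref{eq:param} give
\begin{equation}\label{eq:scaled}
\begin{gathered}
\tfrac1{256}\le\tau\le\tfrac1{192},\qquad 0<k\le\tfrac18,\qquad
\mu_y/\ell=128k^2,\\
\alpha=(1+\tau k)^{-1},\qquad \vartheta=\alpha\tau(\tfrac12-k),\qquad
\tau k=256\beta .
\end{gathered}
\end{equation}
Define
\[
\varphi_t(u):=\frac1\ell\Bigl(\cL_\gamma(u,\lambda_t)-\frac\rho2\|y\|^2\Bigr),
\qquad
G_t(u):=\frac1\ell G(u,z_t,\lambda_t)=\varphi_t(u)+\|x-z_t\|^2 .
\]
\emph{Until the end of the proof of Theorem~\ref{thm:residual}, the symbols
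$\xi_t,n_t,v_t,\bar v_t$ denote the vectors of Algorithm~\ref{alg:alder}
divided by $\ell$.} The updates then hold as written, with $(G_t,\tau)$ in
place of $(G,h)$. The score $S_t$ keeps its original value.

The first two lemmas record what we need about the augmented Lagrangian and
the constraints.

\begin{lemma}\label{lem:surrogate}
For all $t$, we have $\lambda_t\ge0$ and $\|\lambda_t\|\le C_c$. On $\cU$, the
function $G_t$ is $3$-smooth, $1$-strongly convex in $x$, and
$128k^2$-strongly concave in $y$, and
\begin{equation}\label{eq:drift}
|\varphi_{t+1}-\varphi_t|\le\Delta_t:=\frac{C_c^2\theta_t}{\ell},\qquad
\|\nabla\varphi_{t+1}-\nabla\varphi_t\|\le\eta_t:=\frac{J_cC_c\theta_t}{\ell}.
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda\ge0$, the vector $w:=[\lambda+\gamma c(u)]_+$ satisfies
$\|w-\lambda\|\le\gamma C_c$. Since $\theta_t\le1\le\gamma$, induction gives
$\lambda_t\ge0$ and $\|\lambda_{t+1}-\lambda_t\|\le C_c\theta_t$, whence
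$\|\lambda_t\|\le C_c$. The formulas
\begin{equation}\label{eq:grad}
\nabla_u\cL_\gamma=\nabla f-Jc^\top w,\qquad
\nabla_\lambda\cL_\gamma=(\lambda-w)/\gamma
\end{equation}
show that $\cL_\gamma$ is $C_c$-Lipschitz and $\nabla_u\cL_\gamma$ is
$J_c$-Lipschitz in $\lambda\ge0$. This gives \eqref{eq:drift}.

For $\lambda=\lambda_t$, we have $\|w\|\le(1+\gamma)C_c$, and $w$ is
$\gamma L_c$-Lipschitz in $u$. Hence $\cL_\gamma(\cdot,\lambda_t)/\ell$ is
$1$-smooth by \eqref{eq:grad}. It is also $(\sigma_y/\ell)$-strongly concave
in $y$, since $a\mapsto[a]_+^2$ is convex and nondecreasing. Adding the
$2$-smooth function $\|x-z_t\|^2-\rho\|y\|^2/(2\ell)$ gives the claims on $G_t$.
\end{proof}

\begin{lemma}\label{lem:cq}
Let $u\in\cU$ and $\zeta\in N_{\cY}(y)$, and let $\nu\in\R^p_+$ be supported
on $\{i:c_i(u)>0\}$. Then
$\delta\|\nu\|_1\le Z\|J_yc(u)^\top\nu+\zeta\|$.
In particular, each $x\in\cX$ admits $y\in\cY$ with $c(x,y)\le0$.
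\end{lemma}

\begin{proof}
With $q$ from (A4), we have
$\ip{J_yc(u)^\top\nu+\zeta}{q}\le-\delta\|\nu\|_1$, which gives the
inequality. If $y$ minimizes $\frac12\|[c(x,\cdot)]_+\|^2$ over $\cY$, then
$J_yc(u)^\top[c(u)]_++\zeta=0$ for some $\zeta\in N_{\cY}(y)$. Taking
$\nu=[c(u)]_+$ shows that $c(u)\le0$.
\end{proof}

We now describe one iteration. Let $F_t:=(\nabla_xG_t,-\nabla_yG_t)$. The
residuals before and after the step, and the direction actually taken, are
\[
g_t:=F_t(u_t)+(\xi_t,n_t-v_t),\quad
g^+:=F_t(u_{t+1})+(\xi_{t+1},n_{t+1}-v_{t+1}),\quad
d:=\frac{u_t-u_{t+1}}\tau .
\]
We omit the index $t$ on quantities used within a single step, and also put
\[
b:=g^+_y+v_{t+1},\quad e:=d-g^+,\quad \omega:=\|g_t-d\|,\quad
M_t:=\|d\|+\omega,\quad r_t:=x_{t+1}-z_t .
\]
Thus $b=-\nabla_yG_t(u_{t+1})+n_{t+1}$ is the $y$-residual without momentum.

\begin{lemma}\label{lem:step}
For all $t$, we have $(\xi_t,n_t)\in N_{\cU}(u_t)$. With
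$\kappa:=\tau/(2+\tau)$,
\begin{gather}
\|e\|\le\omega/2,\qquad \|g^+\|\le M_t,\label{eq:error}\\
v_{t+1}-v_t=-\tfrac\tau2b+\tau k g^+_y,\label{eq:v}\\
\|v_{t+1}\|^2\le(1-\kappa)\|v_t\|^2+\kappa M_t^2 .\label{eq:vnorm}
\end{gather}
\end{lemma}

\begin{proof}
Each of $\tau\xi_{t+1}$ and $\tau(1+\vartheta)n_{t+1}$ is the argument of a
correction projection minus its value, and is therefore a normal vector.
Solving their definitions for $d$ gives
\[
d=\bigl(\nabla_xG_t(\widetilde u_t)+\xi_{t+1},\
(1+\vartheta)(n_{t+1}-\nabla_yG_t(\widetilde u_t))-\alpha v_t\bigr).
\]
Since $v_{t+1}=\alpha v_t-\vartheta b$, the same formula with $u_{t+1}$ in
place of $\widetilde u_t$ gives $g^+$. Hence
$\|e\|\le3(1+\vartheta)\|\widetilde u_t-u_{t+1}\|$. Now
$\widetilde u_t=\cP_{\cU}(u_t-\tau g_t)$ and $u_{t+1}=\cP_{\cU}(u_t-\tau d)$,
so $\|e\|\le6\tau\omega$, and \eqref{eq:error} follows.

By \eqref{eq:scaled}, the momentum update reads
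$(1+\tau k)v_{t+1}=v_t-\tau(\frac12-k)b$, which is \eqref{eq:v}. Substituting
$b=g_y^++v_{t+1}$ turns it into
$v_{t+1}=(1-\kappa)v_t-\kappa(1-2k)g^+_y$, and convexity of $\|\cdot\|^2$
gives \eqref{eq:vnorm}.
\end{proof}

The proof rests on an energy and a tilted minimax value,
\begin{equation}\label{eq:EW}
E_t:=\|g_t\|^2-G_t(u_t),\qquad
W_t:=\min_{x\in\cX}\max_{y\in\cY}\bigl\{G_t(x,y)+\psi_t(y)\bigr\},
\end{equation}
where the tilt is
\[
\psi_t(y):=\tfrac1{128}\bigl(2k\ip{v_t}{y_t-y}+k^2\|y_t-y\|^2\bigr).
\]
The next two lemmas show that their roles are complementary. The energy
gains from motion of the iterate and pays for motion of the center, while
the tilted value does the reverse.

\begin{lemma}[Energy]\label{lem:energy}
For all $t$,
\[
E_{t+1}-E_t\le-112\beta M_t^2+3\beta\|r_t\|^2+\Delta_t+\frac{\eta_t^2}{4\beta}.
\]
\end{lemma}

\begin{proof}
We have $g_t+(0,v_t)\in\partial G_t(u_t)$ and
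$g^++(0,v_{t+1})\in\partial G_t(u_{t+1})$. So \eqref{eq:mono} and
\eqref{eq:v} give
\[
2\ip{g^+-g_t}{d}\le-2\tau\|d_x\|^2-2\ip{v_{t+1}-v_t}{d_y}
=-2\tau\|d_x\|^2+\tau\ip b{d_y}-2\tau k\ip{g^+_y}{d_y}.
\]
Convexity in $x$ at $u_t$ and concavity in $y$ at $u_{t+1}$, together with
the normal-cone inclusions, give
\[
G_t(u_t)-\tau\ip{g_{t,x}}{d_x}\le G_t(x_{t+1},y_t)
\le G_t(u_{t+1})-\tau\ip b{d_y}.
\]
Put $E^+:=\|g^+\|^2-G_t(u_{t+1})$. Inserting both estimates into the identity
$\|g^+\|^2-\|g_t\|^2=2\ip{g^+-g_t}d+\|e\|^2-\omega^2$ yields
\[
E^+-E_t\le-2\tau\|d_x\|^2+\tau\ip{g_{t,x}}{d_x}-2\tau k\ip{g^+_y}{d_y}
+\|e\|^2-\omega^2 .
\]
Here $\ip{g_{t,x}}{d_x}\le\frac32\|d_x\|^2+\frac12\omega^2$ and
$-2\ip{g^+_y}{d_y}\le\|e\|^2-\|d_y\|^2$. By \eqref{eq:error} and
\eqref{eq:scaled},
\begin{equation}\label{eq:frozen}
E^+-E_t\le-\tfrac\tau2\|d_x\|^2-\tau k\|d_y\|^2-\tfrac12\omega^2
\le-\tau k(\|d\|^2+\omega^2)\le-128\beta M_t^2 .
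\end{equation}

It remains to pass from $G_t$ to $G_{t+1}$. Since $z_{t+1}-z_t=\beta r_t$,
\eqref{eq:drift} gives $\|g_{t+1}-g^+\|\le2\beta\|r_t\|+\eta_t$. Young's
inequality and $1+1/(16\beta)\le1/(8\beta)$ then imply
\[
\|g_{t+1}\|^2-\|g^+\|^2
\le16\beta\|g^+\|^2+\frac{(2\beta\|r_t\|+\eta_t)^2}{8\beta}
\le16\beta M_t^2+\beta\|r_t\|^2+\frac{\eta_t^2}{4\beta}.
\]
Since $x_{t+1}-z_{t+1}=(1-\beta)r_t$, we also have
$G_t(u_{t+1})-G_{t+1}(u_{t+1})\le2\beta\|r_t\|^2+\Delta_t$. Add these two
bounds to \eqref{eq:frozen}.
\end{proof}

\begin{lemma}[Tilted value]\label{lem:value}
For all $t$,
\[
W_{t+1}-W_t\le-\beta(1-\beta)\|r_t\|^2+4\beta(M_t^2+\|v_t\|^2)+\Delta_t .
\]
\end{lemma}

\begin{proof}
Combine the old function with the new tilt: let
$H(x,y):=G_t(x,y)+\psi_{t+1}(y)$. It is $1$-strongly convex in $x$ and
$127k^2$-strongly concave in $y$. Let $(x^\circ,y^\circ)$ be its saddle point,
and put $X:=x_{t+1}-x^\circ$ and $Y:=y_{t+1}-y^\circ$. Take $x=x^\circ$ in the
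definition of $W_{t+1}$ and $y=y^\circ$ in that of $W_t$. The saddle property
and \eqref{eq:drift} give
\begin{equation}\label{eq:sandwich}
\begin{aligned}
W_{t+1}&\le H(x^\circ,y^\circ)+\|x^\circ-z_{t+1}\|^2-\|x^\circ-z_t\|^2+\Delta_t,\\
W_t&\ge H(x^\circ,y^\circ)-\psi_{t+1}(y^\circ)+\psi_t(y^\circ).
\end{aligned}
\end{equation}
Only two explicit differences remain to be bounded. For the first,
$z_{t+1}=(1-\beta)z_t+\beta x_{t+1}$ gives
\begin{equation}\label{eq:center}
\|x^\circ-z_{t+1}\|^2
=(1-\beta)\|x^\circ-z_t\|^2+\beta\|X\|^2-\beta(1-\beta)\|r_t\|^2 .
\end{equation}
For the second, use $y_t-y^\circ=Y+\tau d_y$, then \eqref{eq:v} and
$\tau k=256\beta$:
\begin{equation}\label{eq:tilt}
\begin{aligned}
\psi_{t+1}(y^\circ)-\psi_t(y^\circ)
&\le\tfrac k{64}\bigl(\ip{v_{t+1}-v_t-\tau kd_y}{Y}-\tau\ip{v_t}{d_y}\bigr)\\
&=-2\beta\ip{b+2ke_y}{Y}-4\beta\ip{v_t}{d_y}.
\end{aligned}
\end{equation}
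Now $(g_x^+,\,b+kv_{t+1}/64)\in\partial H(u_{t+1})$ and
$0\in\partial H(x^\circ,y^\circ)$. With $a:=v_{t+1}/64-2e_y$, inequality
\eqref{eq:mono} therefore gives
\[
-\ip{b+2ke_y}{Y}
\le\ip{g_x^+}{X}-\|X\|^2+\ip a{kY}-127\|kY\|^2
\le\frac{M_t^2-\|X\|^2}2+\frac{\|a\|^2}{508}.
\]
By \eqref{eq:error} and \eqref{eq:vnorm},
$\|a\|^2\le2\|v_{t+1}\|^2+2M_t^2\le4(M_t^2+\|v_t\|^2)$. Also
$-2\ip{v_t}{d_y}\le M_t^2+\|v_t\|^2$. Thus \eqref{eq:tilt} implies
\[
\psi_{t+1}(y^\circ)-\psi_t(y^\circ)\le4\beta(M_t^2+\|v_t\|^2)-\beta\|X\|^2 .
\]
Insert this and \eqref{eq:center} into \eqref{eq:sandwich} and subtract. The
terms $\beta\|X\|^2$ cancel, and dropping $-\beta\|x^\circ-z_t\|^2$ gives the
claim.
\end{proof}

A weighted sum of these inequalities bounds the scores. We state the result
in terms of the constant used in the iteration budgets of~\cite{ALDER},
\[
\overline B:=2(f_{\max}-f_{\min})+G_x^2+2G_y^2
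+\Bigl(3+\frac{\sigma_y+1}{64}\Bigr)D_Y^2+4C_c^2+1 .
\]

\begin{theorem}\label{thm:residual}
Under Assumption~\ref{ass:basic}, \eqref{eq:param}, and \eqref{eq:theta}, we
have $\sum_{t\ge0}S_t\le7\ell\overline B/\beta$.
\end{theorem}

\begin{proof}
Define
\[
V_t:=E_t+12W_t+\frac{50\beta}{\kappa}\|v_t\|^2,\qquad
Q_t:=4M_t^2+2\|v_t\|^2+8\|r_t\|^2 .
\]
By the definition of $S_t$, \eqref{eq:error}, and \eqref{eq:vnorm},
\[
S_t/\ell^2=\|g^++(-2r_t,v_{t+1})\|^2
\le2M_t^2+8\|r_t\|^2+2\|v_{t+1}\|^2\le Q_t .
\]
Add Lemma~\ref{lem:energy}, Lemma~\ref{lem:value}, and \eqref{eq:vnorm} with
weights $1$, $12$, and $50\beta/\kappa$. The coefficients of $\beta M_t^2$,
$\beta\|v_t\|^2$, and $\beta\|r_t\|^2$ are $-112+48+50=-14$, $48-50=-2$, and
$3-12(1-\beta)\le-8$. Hence
\begin{equation}\label{eq:descent}
V_{t+1}-V_t\le-\beta Q_t+13\Delta_t+\frac{\eta_t^2}{4\beta}.
\end{equation}
By \eqref{eq:theta}, the errors satisfy
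$\Delta:=\sum_t\Delta_t\le C_c^2/\ell$ and $\sum_t\eta_t^2\le\beta/\ell$.

To bound the two ends of the telescoping sum, put
$\overline\varphi:=f_{\max}/\ell$ and
$\underline\varphi:=(f_{\min}-D_Y^2/2)/\ell$. Since $\lambda_0=0$, we have
$\varphi_0\le\overline\varphi$ on $\cU$, and
$\varphi_0\ge\underline\varphi$ wherever $c\le0$. Using $c(u_0)\le0$ and
taking $x=x_0=z_0$ in $W_0$, we get
\[
V_0\le\|g_0\|^2-\underline\varphi+12\overline\varphi+\tfrac38k^2D_Y^2 .
\]
In the other direction, $|\varphi_t-\varphi_0|\le\Delta$ and
$\psi_t\ge-D_Y\|v_t\|$ on $\cY$, while Lemma~\ref{lem:cq} gives
$\min_x\max_y\varphi_0\ge\underline\varphi$. Therefore
\begin{equation}\label{eq:lower}
V_t\ge12\underline\varphi-\overline\varphi-13\Delta
-\|x_t-z_t\|^2-12D_Y\|v_t\|+\frac{50\beta}\kappa\|v_t\|^2 .
\end{equation}
The right side is bounded below, because $x_t$ and $z_t$ stay in the compact
set $\cX$. So \eqref{eq:descent} forces $\sum_tQ_t<\infty$. In particular,
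$v_t\to0$ and $x_t-z_t=(1-\beta)r_{t-1}\to0$, and \eqref{eq:lower} gives
$\liminf_tV_t\ge12\underline\varphi-\overline\varphi-13\Delta$. Summing
\eqref{eq:descent} over all $t$ and multiplying by $\ell$, we obtain
\[
\frac\beta\ell\sum_{t\ge0}S_t
\le\ell\|g_0\|^2+13\ell(\overline\varphi-\underline\varphi)
+\tfrac38\ell k^2D_Y^2+26C_c^2+\tfrac14 .
\]
Finally, \eqref{eq:grad} and $c(u_0)\le0$ give
$\ell g_0=(\nabla_xf(u_0),\rho y_0-\nabla_yf(u_0))$. As $\ell\ge1$ and
$\ell k^2=\mu_y/128$, the right side is at most
\[
13(f_{\max}-f_{\min})+G_x^2+2G_y^2
+\Bigl(\frac{17}2+\frac{\sigma_y+1}{64}\Bigr)D_Y^2+26C_c^2+\frac14
\le7\overline B .\qedhere
\]
\end{proof}

We return to the unscaled vectors of Algorithm~\ref{alg:alder} and convert a
small score into the KKT conditions. As in~\cite{ALDER}, let
\begin{gather*}
M_{\rm aug}:=\sqrt p\,C_c+\frac Z\delta(1+G_y+D_Y+J_cC_c),\\
C_{\rm aug}:=\max\{1,\ M_{\rm aug},\ M_{\rm aug}(M_{\rm aug}+C_c)\}.
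\end{gather*}

\begin{theorem}[KKT guarantee]\label{thm:kkt}
In the setting of Theorem~\ref{thm:residual}, suppose $S_j\le1$. Then the
output $(u,\lambda)=(u_{j+1},\widetilde\lambda_{j+1})$ satisfies
$\|\lambda\|_1\le M_{\rm aug}$ and
\[
\max\{\cR_x,\cR_y\}\le\sqrt{S_j}+\rho D_Y,\qquad
\max\{\cR_c,\cR_{\rm comp}\}\le C_{\rm aug}/\gamma .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:grad},
$\nabla_u\cL_\gamma(u,\lambda_j)=\nabla f(u)-Jc(u)^\top\lambda$. The bounds on
$\cR_x$ and $\cR_y$ follow because $\xi_{j+1}$ and $n_{j+1}$ are normal vectors.

Let $\nu$ agree with $\lambda$ on $\{i:c_i(u)>0\}$ and vanish elsewhere. Then
$0\le\lambda-\nu\le\lambda_j$ componentwise, so $\|\lambda-\nu\|\le C_c$.
Together with $S_j\le1$, this gives
\[
\|J_yc(u)^\top\nu+n_{j+1}\|\le1+G_y+D_Y+J_cC_c .
\]
Lemma~\ref{lem:cq} now yields
$\|\lambda\|_1\le\sqrt p\,C_c+\|\nu\|_1\le M_{\rm aug}$.

Since $\gamma[c(u)]_+\le\lambda$ componentwise,
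$\gamma\cR_c\le M_{\rm aug}$. On the support of $\lambda$, the vectors
$\gamma c(u)$ and $\lambda-\lambda_j$ agree. Hence
$\gamma\cR_{\rm comp}\le\|\lambda\|\,\|\lambda-\lambda_j\|
\le M_{\rm aug}(M_{\rm aug}+C_c)$.
\end{proof}

\subsection{Nonconvex-(Strongly) Concave Complexity}

One complete first-order evaluation supplies $f$, $c$, $\nabla f$, and $Jc$
at a point. Algorithm~\ref{alg:alder} needs them only at $u_0$ and at
$\widetilde u_t,u_{t+1}$ for $t<T$, which makes $1+2T$ evaluations.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:basic} hold, let $\varepsilon\in(0,1]$, and put
$\gamma:=C_{\rm aug}/\varepsilon$. Consider either of the following settings:
\begin{itemize}
\item[(i)] Assumption~\ref{ass:strong} holds and $\rho:=0$;
\item[(ii)] $\sigma_y:=0$ and $\rho:=\varepsilon/(2\max\{D_Y,1\})$.
\end{itemize}
Run Algorithm~\ref{alg:alder} from any feasible $u_0$ with the parameters
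\eqref{eq:param} and any schedule satisfying \eqref{eq:theta}, such as that
of~\cite{ALDER}. Then the output is an $\varepsilon$-KKT point for every integer
\[
T\ge\frac{28\,\ell\overline B}{\beta\varepsilon^2}.
\]
This includes the budget
$T=\max\{1,\lceil512\,\ell\overline B/(\beta\varepsilon^2)\rceil\}$ of
\cite[Theorems~16 and~17]{ALDER}. For that budget, the number of complete
first-order evaluations is
\[
1+2T=\mathcal O\Bigl(1+\frac{\ell^{3/2}\overline B}{\sqrt{\mu_y}\,\varepsilon^2}\Bigr),
\]
which is $\mathcal O(\varepsilon^{-7/2})$ in setting (i) and
$\mathcal O(\varepsilon^{-4})$ in setting (ii).
\end{theorem}

\begin{proof}
In both settings, $\gamma\ge1$, $0\le\rho\le1$, $\mu_y>0$, and
$\rho D_Y\le\varepsilon/2$. Theorem~\ref{thm:residual} gives
$S_j\le7\ell\overline B/(\beta T)\le\varepsilon^2/4$, so
Theorem~\ref{thm:kkt} bounds all four residuals by $\varepsilon$.

By \eqref{eq:scaled}, $\beta\ge2^{-20}\sqrt{2\mu_y/\ell}$, which gives the
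displayed count. The constant $\overline B$ does not depend on $\varepsilon$,
and $\ell=\mathcal O(\varepsilon^{-1})$. The two orders follow because
$\mu_y=\sigma_y$ in (i), whereas $\mu_y=\rho$ is proportional to
$\varepsilon$ in (ii).
\end{proof}

Condition \eqref{eq:theta} can be met by one schedule for all $\varepsilon$.
Indeed, $\beta\ell\ge2^{-20}s$, where $s^2\ge2\sigma_y$ in (i) and
$s^2\ge J_cL_c/\max\{D_Y,1\}$ in (ii).

\section{Conclusions}\label{sec:conclusion}

We derived the $\mathcal O(\varepsilon^{-7/2})$ and
$\mathcal O(\varepsilon^{-4})$ bounds of~\cite{ALDER} from one-step
inequalities for the two quantities in \eqref{eq:EW}. The simplification
comes from \eqref{eq:sandwich}: once the momentum quadratic is inside the
minimax value, the changes of center, multiplier, and momentum can all be
evaluated at one saddle point. There is then no need to prove that the
iterates approach this point, or to estimate how it moves.

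\end{document}
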